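\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\title{One-sided sparse Hanson--Wright inequalities\\ for indefinite quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate separately the two tails of a quadratic form in a sparse $\alpha$-sub-exponential vector, $0<\alpha\le2$. For the upper tail, the spectral norm in the inequality of Dai, He, Wang and Zhu can be replaced by the positive part of the largest eigenvalue. More precisely, the deviation is at most a variance term plus the maximum of the form itself, without absolute value, over an explicit set. For Weibull amplitudes this bound is attained, up to constants, for every matrix in the dense case. If $\alpha\le1$, it is attained for every diagonal-free matrix and all selection probabilities $p_i$, at probability levels below $\min_ip_i$. As an application, we obtain Gaussian deviation rates for self-normalized quadratic forms of sparse heavy-tailed vectors.
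\end{abstract}

\section{Introduction}

The upper and lower tails of a random quadratic form can be of very different sizes. The Hanson--Wright inequality bounds both at once, and so it sees only the heavier one. This paper treats each tail on its own.

Throughout, $0<\alpha\le 2$, $A=(a_{ij})$ is a symmetric $n\times n$ matrix, and $\xi\in\R^n$ has coordinates $\xi_i=\delta_i\zeta_i$. The variables $\delta_i,\zeta_i$ are all independent, $\delta_i\sim\mathrm{Bernoulli}(p_i)$ with $0<p_i\le1$, and the $\zeta_i$ are centered, with
\[
L:=\max_i\|\zeta_i\|_{\Psi_\alpha}\in(0,\infty),\qquad \|\zeta\|_{\Psi_\alpha}:=\inf\{t>0:\E e^{|\zeta/t|^\alpha}\le2\}.
\]
We write $D=\Diag(\sqrt{p_1},\dots,\sqrt{p_n})$ and
\[
S_A(x)=x^\top Ax,\qquad F_A=S_A(\xi)-\E S_A(\xi),\qquad \gamma(A)=\sum_ia_{ii}^2p_i+\sum_{i\ne j}a_{ij}^2p_ip_j .
\]
Dai, He, Wang and Zhu \cite[Theorem 1]{DHWZ} proved that
\begin{equation}\label{old1}
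\Pp\{|F_A|\ge L^2t\}\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\gamma(A)},\Big(\frac t{\|A\|}\Big)^{\alpha/2}\Big\}\Big),
\end{equation}
where $\|A\|$ is the spectral norm. This contains the classical inequality \cite{HW,RV}, Zhou's theorem for $\alpha=2$ \cite{Zhou} and Sambale's for $p_i\equiv1$ \cite{Sam}; see also \cite{HWZ}. For $\alpha\le1$ they obtained a finer estimate \cite[Theorem 2]{DHWZ}, whose moment form is
\begin{equation}\label{old2}
\frac{\|F_A\|_{L_r}}{L^2}\lesssim_\alpha\sqrt{r\gamma(A)}+r\|DAD\|+r^{\frac12+\frac1\alpha}\max_i\Big(\sum_ja_{ij}^2p_j\Big)^{1/2}+r^{\frac2\alpha}\max_{i,j}|a_{ij}| .
\end{equation}
Dai and Wang \cite{DW} have since extended \eqref{old2} to polynomials of any degree. For $\alpha>1$, Bennett-type logarithmic gains were found in \cite{DHWZ2}. Absolute moments of chaoses are known up to constants for log-concave tails, log-convex tails and regular moments \cite{AL,KL,Mel}, and Sk\'orski \cite{Sko} found the best constants in the Laplace transform bound for strictly sub-Gaussian variables.

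All these estimates are unchanged when $A$ is replaced by $-A$. For a standard Gaussian vector $g$, diagonalization gives more \cite{LM,Bec}:
\[
\Pp\{S_A(g)-\tr A>2\sqrt r\|A\|_F+2r\lambda_+(A)\}\le e^{-r},\qquad\lambda_+(A):=\max\{\lambda_{\max}(A),0\}.
\]
It is also well known that sums of nonnegative variables, or of positive semidefinite matrices, have light lower tails under weak moment assumptions \cite{Mau,Oli}. Those results rely on rotation invariance or on positivity. Ours apply to an arbitrary indefinite matrix and a sparse heavy-tailed vector.

\paragraph{Notation}
We write $t_+=\max\{t,0\}$, $\|\cdot\|_F$ for the Frobenius norm, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, padded with zeros. The symmetric Weibull law $\mathcal W_s(\alpha)$ is given by $\Pp\{|\eta|>t\}=e^{-t^\alpha}$. Constants $C,c$ are universal, while $C(\alpha),c(\alpha)$ and the constants in $\lesssim_\alpha,\asymp_\alpha$ depend only on $\alpha$. We put $\beta=\min\{\alpha,1\}$.

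\paragraph{Organization of the paper}
The main results and the remaining questions are stated below. Section 2 gives an application and Section 3 collects three elementary lemmas. The upper bounds are proved in Section 4, the application in Section 5, and the lower bounds in Appendix A.

\subsection{Main results}

Our first theorem removes the negative spectrum from the second term of \eqref{old1}.

\begin{theorem}\label{T1}
For $0<\alpha\le2$ and $t>0$, with the convention $t/0=\infty$,
\[
\Pp\{F_A\ge L^2t\}\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\gamma(A)},\Big(\frac t{\lambda_+(A)}\Big)^{\alpha/2}\Big\}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{old1}]
Applying Theorem \ref{T1} to $A$ and $-A$ gives \eqref{old1}. When $\alpha=2$ and $p_i\equiv1$, one can conversely deduce Theorem \ref{T1} from \eqref{old1} by discarding the very negative eigenvalues. For $\alpha<2$ the same reduction to \eqref{old1} loses the Gaussian exponent $t^2$.
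\end{remark}

A positive eigenvalue matters only if $\xi$ can move far along its eigenvector. To take this into account, define for $r\ge1$
\[
K_r=\Big\{Du+w:\ \|u\|_2^2\le r,\ \sum_i|w_i|^\alpha\le r,\ \sum_i|w_i|^\beta\le r\Big\},\qquad \Phi_r(A)=\max_{x\in K_r}x^\top Ax .
\]
Here $Du$ represents a collective Gaussian shift and $w$ a few large coordinates. There is no absolute value in $\Phi_r$, and $\Phi_r\ge0$ because $0\in K_r$. We also refine the variance term. Put
\begin{align*}
\Gamma_r(M)&=\sum_{k\le r}s_k(M)+\sqrt r\Big(\sum_{k>r}s_k(M)^2\Big)^{1/2},\\
\Delta_r(A)&=\min_{I\subset[n]}\Big\{\sum_{i\in I}|a_{ii}|p_i+\sqrt r\Big(\sum_{i\notin I}a_{ii}^2p_i\Big)^{1/2}\Big\},\\
\Theta_r(A)&=\Gamma_r(DAD)+\Delta_r(A)+\Phi_r(A).
\end{align*}
By Cauchy--Schwarz,
\begin{equation}\label{simple}
\Theta_r(A)\le3\sqrt{r\gamma(A)}+\Phi_r(A).
\end{equation}

\begin{theorem}\label{T2}
For $0<\alpha\le2$ and $r\ge1$,
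\[
\|(F_A)_+\|_{L_r}\le C(\alpha)L^2\Theta_r(A)\qquad\text{and}\qquad\Pp\{F_A>C(\alpha)L^2\Theta_r(A)\}\le e^{-r}.
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{old2}]
Expand $S_A(Du+w)$ and maximize its three terms separately. For $\alpha\le1$ we have $\|w\|_1\le r^{1/\alpha}$, so
\[
\Phi_r(A)\le r\lambda_+(DAD)+2r^{\frac12+\frac1\alpha}\max_i\Big(\sum_ja_{ij}^2p_j\Big)^{1/2}+r^{\frac2\alpha}\max_{i,j}|a_{ij}| .
\]
Thus Theorem \ref{T2} for $\pm A$ contains \eqref{old2}. For $1<\alpha\le2$ and $\alpha^*=\alpha/(\alpha-1)$ we get in the same way
\[
\Phi_r(A)\le r\lambda_+(DAD)+2r^{\frac12+\frac1\alpha}\|AD\|_{l_2\to l_{\alpha^*}}+r^{\frac2\alpha}\|A\|_{l_\alpha\to l_{\alpha^*}},
\]
which for $p_i\equiv1$ recovers the Weibull upper bound of \cite{AL}. The gain in Theorem \ref{T2} comes from keeping the three terms together, so that a negative one can cancel the others. Remark \ref{example} gives matrices for which it yields $e^{-cn}$, while no inequality for $|F_A|$ can do better than $e^{-Cn^{\alpha/2}}$.
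\end{remark}

The next theorem shows that $\Theta_r(A)$ is the right quantity for each individual matrix.

\begin{theorem}[Optimality of Theorem \ref{T2}]\label{T3}
Let $\zeta_i\sim\mathcal W_s(\alpha)$, $\ell=\log(e/\min_ip_i)$ and $r\ge\max\{3,\ell\}$. Suppose that either
\begin{enumerate}
\item[(a)] $p_i\equiv1$, $0<\alpha\le2$, and $A$ is any symmetric matrix; or
\item[(b)] the $p_i$ are arbitrary, $0<\alpha\le1$, and $A$ has zero diagonal.
\end{enumerate}
Then
\[
\|(F_A)_+\|_{L_r}\asymp_\alpha\Theta_r(A)\qquad\text{and}\qquad\Pp\{F_A\ge c(\alpha)\Theta_r(A)\}\ge e^{-C(\alpha)r}.
\]
If the $p_i$ are arbitrary, $1<\alpha\le2$, and $A$ has zero diagonal, then
\[
\|(F_A)_+\|_{L_r}\gtrsim_\alpha\Gamma_r(DAD)+\ell^{-(2-2/\alpha)}\Phi_r(A).
\]
\end{theorem}

For comparison, the lower bound in \cite[Proposition 1.1]{DHWZ} concerns $|F_A|$ and assumes at once that $p_i\equiv1$, $\alpha\le1$ and $A$ has zero diagonal.

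\subsection{Discussion}
We leave two questions open.
\begin{enumerate}
\item For sparse vectors, $\alpha>1$ and zero diagonal, our bounds differ by a factor of order at most $\ell^{2-2/\alpha}\le\ell$. Theorem \ref{T2} does not contain the logarithmic gains of \cite{DHWZ2}. What is the exact order of $\|(F_A)_+\|_{L_r}$ in this range?
\item For sparse vectors, Theorem \ref{T3} does not cover $r<\ell$ or a general diagonal. What replaces $\Phi_r$ there?
\end{enumerate}

\section{Application: self-normalized quadratic forms}

The Rayleigh quotient $\xi^\top A\xi/\|\xi\|_2^2$ arises in the study of sample correlation matrices. For dense sub-Gaussian vectors and $\|A\|\le1$, deviations of size $u\le1$ have probability at most $Ce^{-cu^2n}$ \cite[Theorem A.1]{DHY}. With heavy tails this can fail, since a few coordinates may carry most of $\|\xi\|_2$. We show that the Gaussian rate returns above the largest sparse eigenvalue
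\[
\lambda^{(k)}(A)=\max\{x^\top Ax:\ \|x\|_2=1,\ x\text{ has at most }k\text{ nonzero coordinates}\}.
\]

\begin{theorem}\label{T4}
Let $p_i\equiv p$, $\E\zeta_i^2=1$, $\tr A=0$ and $\|A\|\le1$. For $0<u\le1$ and $k=\lceil u^2pn\rceil$,
\[
\Pp\big\{\xi^\top A\xi>(\lambda^{(k)}(A)+u)\|\xi\|_2^2\big\}\le2\exp\big(-c(\alpha)u^2pn/L^4\big).
\]
\end{theorem}

\begin{remark}\label{example}
Let $p=1$ and $\alpha<2$, and let the $\zeta_i$ be Weibull variables scaled to unit variance. Let $A$ be the normalized adjacency matrix of a regular graph on $n\ge16$ vertices whose second eigenvalue is at most $1/8$. Then $\lambda^{(k)}(A)\le k/n+1/8$. The matrix $B=A-\frac12I_n$ is indefinite, with $\lambda_+(B)=1/2$. Theorem \ref{T4} with $u=1/4$, and Theorem \ref{T3} with $\Phi_r(-B)\ge r^{2/\alpha}/2$, give
\[
\Pp\{F_B>n/2\}\le2e^{-c(\alpha)n},\qquad\Pp\{F_B<-n/2\}\ge e^{-C(\alpha)n^{\alpha/2}}.
\]
So the first bound cannot be obtained from an estimate of $|F_B|$, however sharp.
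\end{remark}

\section{Preliminaries}

\subsection{Tails and moments}

\begin{lemma}\label{Lup}
Let $F$ be integrable, let $a\ge1$, and let $t_r\ge0$ satisfy $t_{sr}\le3s^at_r$ for $r,s\ge1$. Suppose that $\E[F\mid E]\le t_r$ whenever $r\ge1$, $E\in\sigma(F)$ and $\Pp(E)\ge e^{-r}$. Then $\|F_+\|_{L_r}\le3(1+a)^at_r$ for all $r\ge1$.
\end{lemma}
\begin{proof}
We have $\Pp\{F>t_r\}\le e^{-r}$, since otherwise $E=\{F>t_r\}$ contradicts the hypothesis. Hence $\Pp\{F>3s^at_r\}\le e^{-sr}$ for $s\ge1$. So $F_+$ is stochastically dominated by $3t_r(1+\mathcal E/r)^a$, where $\mathcal E$ is standard exponential. Finally, $\|\mathcal E\|_{L_{ar}}\le ar$.
\end{proof}

\begin{lemma}\label{Llow}
If $r\ge2$, $f\ge0$, $\E f=1$ and $\E f^2\le e^{br}$, then $\E fF\le e^b\|F_+\|_{L_r}$.
\end{lemma}
\begin{proof}
By H\"older's inequality, $\E fF\le\|f\|_{L_{r/(r-1)}}\|F_+\|_{L_r}$ and $\|f\|_{L_{r/(r-1)}}\le(\E f^2)^{1/r}$.
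\end{proof}

\subsection{A dual form of $\Gamma_r$}
The following is a version of Holmstedt's formula \cite{Hol}.

\begin{lemma}\label{Ldual}
For symmetric $M$ and $r\ge1$, put
\[
\Gamma_r^*(M)=\max\{\tr(MR):R=R^\top,\ \|R\|\le1,\ \|R\|_F^2\le r\}.
\]
Then $\Gamma_r^*(M)\le\Gamma_r(M)\le3\Gamma_r^*(M)$.
\end{lemma}
\begin{proof}
Split $M=M_1+M_2$ spectrally, where $M_1$ carries the $\lfloor r\rfloor$ largest singular values. Bounding $\tr(M_1R)$ and $\tr(M_2R)$ separately gives the first inequality. The choice $R=\sign(M_1)$ shows that $\sum_{k\le r}s_k\le\Gamma_r^*$. If $M_2\ne0$ and $\sqrt r\|M_2\|\le\|M_2\|_F$, the choice $R=\sqrt rM_2/\|M_2\|_F$ gives $\sqrt r\|M_2\|_F\le\Gamma_r^*$. Otherwise $\sqrt r\|M_2\|_F\le r\|M_2\|\le2\sum_{k\le r}s_k$.
\end{proof}

For $s\ge1$ we have $\Gamma^*_{sr}\le\sqrt s\,\Gamma_r^*$, $\Delta_{sr}\le\sqrt s\,\Delta_r$ and $K_{sr}\subset s^{1/\beta}K_r$. Therefore
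\begin{equation}\label{regular}
\Theta_{sr}(A)\le3s^{2/\beta}\Theta_r(A).
\end{equation}

\subsection{Entropy}
Let $f$ be a probability density with respect to a probability measure $\mu$, and let $h=\int f\log f\,d\mu$. We use the standard Hellinger, Pinsker and Gibbs inequalities:
\begin{equation}\label{entropy}
\int(\sqrt f-1)^2d\mu\le h,\qquad\Big(\int|f-1|\,d\mu\Big)^2\le2h,\qquad\int\varphi f\,d\mu\le h+\log\int e^\varphi d\mu .
\end{equation}

\section{Proofs of main results}

We condition on an event of probability at least $e^{-r}$ and split the vector into a part $z$, which lies in a multiple of $K_r$, and a martingale noise. Removing the noise changes the mean of the centered form by at most a variance term. The form is then evaluated at $z$ with its sign intact.

Revealing coordinates one at a time and using the chain rule for entropy is Marton's method \cite{Mar}. Bounding a tail by a deterministic maximum is in the spirit of nonlinear large deviations and mean-field approximation \cite{CD,Eld,Aug}. The use of a maximal disjoint family in Step 1 is adapted from Erd\H os and Tetali \cite{ET}.

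\subsection{A decomposition under conditioning}

\begin{prop}\label{P}
Let $X\in\R^n$ have independent symmetric coordinates. Let $\psi(x)\ge0$ be a nondecreasing function of $|x|$, and let $v_i>0$ satisfy $\E X_i^ke^{\psi(X_i)}\le v_i$ for $k=2,4$. For a symmetric matrix $B$, put
\[
V=\sum_ib_{ii}^2v_i+\sum_{i\ne j}b_{ij}^2v_iv_j .
\]
Let $r\ge1$, let $E\in\sigma(X)$ have $\Pp(E)\ge e^{-r}$, and let $\Q=\Pp(\cdot\mid E)$. There is a decomposition $X=w+y+d$ such that, with $z=w+y$:
\begin{enumerate}
\item[(i)] $N=\sum_{j:w_j\ne0}(1+\psi(w_j))$ satisfies $\EQ e^{N/10}\le e^{2r}$;
\item[(ii)] $\EQ\sum_jy_j^2/v_j\le Cr$;
\item[(iii)] the $d_j$ are centered and orthogonal under $\Q$, and $\EQ(X_j^2-z_j^2)=\EQ d_j^2\le ev_j$;
\item[(iv)] $\EQ[S_B(X)-S_B(z)]\le\E S_B(X)+C\sqrt{rV}$.
\end{enumerate}
\end{prop}

\begin{proof}
By scaling $B$ we may assume that $V=r$. (If $B=0$, the construction is unchanged and (iv) is trivial.) Put $\sigma_j^2=\sum_{i\ne j}b_{ij}^2v_i$, and let $\nu_j$ be the law of $X_j$.

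\medskip\noindent\emph{Step 1: removing large interactions.}
Call a singleton $\{j\}$ \emph{active} if $|b_{jj}|X_j^2>1$ or $\sigma_j|X_j|>1$. Call a pair $\{i,j\}$ active if $|b_{ij}X_iX_j|>1$. A \emph{packing} is a family of disjoint singletons and pairs. List all packings in a fixed order of nonincreasing cardinality. Let $\mathcal M$ be the first packing whose members are all active, and let $J$ be its union. By maximality, every active set meets $J$.

Put $N_W=\sum_{j\in W}(1+\psi(X_j))$ for $W\subset[n]$. Bound the indicator of activity by $b_{jj}^2X_j^4+\sigma_j^2X_j^2$ for a singleton, and by $b_{ij}^2X_i^2X_j^2$ for a pair. Summing over singletons and pairs $W$ gives
\[
\sum_W\E\big[e^{N_W}\one_{\{W\text{ active}\}}\big]\le eV+\tfrac12e^2V\le7r .
\]
Now sum over all packings and use the independence of disjoint sets:
\begin{equation}\label{NJ}
\EQ e^{N_J}\le e^r\,\E e^{N_J}\le e^r\prod_W\Big(1+\E\big[e^{N_W}\one_{\{W\text{ active}\}}\big]\Big)\le e^{8r}.
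\end{equation}

\noindent\emph{Step 2: conditional laws under $\Pp$.}
Let $Y_j=X_j\one_{\{j\notin J\}}$. Let $\F_0$ be generated by $\mathcal M$ and $X-Y$, and let $\F_j=\F_0\vee\sigma(Y_1,\dots,Y_j)$. Then $X_j$ is $\F_j$-measurable and $\F_n=\sigma(X)$. Denote by $\mu_j$ the conditional law of $Y_j$ given $\F_{j-1}$ under $\Pp$. We claim that, almost surely:
\begin{enumerate}
\item[(A)] $\mu_j$ is symmetric and $\int x^2e^{\psi(x)}d\mu_j\le v_j$;
\item[(B)] $\mu_j\le\frac43\nu_j$ on $\{|x|>2\sqrt{v_j}\}$;
\item[(C)] $\mu_j$ is carried by $O_j=\{x:\ |b_{jj}|x^2\le1,\ \sigma_j|x|\le1,\ |b_{ij}Y_ix|\le1\text{ for all }i<j\}$.
\end{enumerate}
Property (C) holds because every active set meets $J$. If $j\in J$, then $\mu_j$ is the point mass at $0$, and (A), (B) are clear.

Otherwise, fix a packing $\mathcal M_0$ that does not cover $j$, and fix all $X_i$ with $i\ne j$. The event $\mathcal M=\mathcal M_0$ requires two things. All members of $\mathcal M_0$ must be active, which does not involve $X_j$. Each earlier packing must have an inactive member, which remains true when $|X_j|$ decreases. So this event restricts $X_j$ to an interval symmetric about $0$. On this event $\F_{j-1}$ is generated by coordinates other than $X_j$. Hence $\mu_j$ is a mixture of laws obtained by conditioning $\nu_j$ on such intervals.

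Such conditioning preserves symmetry and does not increase the mean of a nondecreasing function of $|x|$. This gives (A). A symmetric interval that meets $\{|x|>2\sqrt{v_j}\}$ has $\nu_j$-measure at least $3/4$ by Chebyshev's inequality. This gives (B).

\medskip\noindent\emph{Step 3: removing large likelihood ratios.}
Let $Z_j=\Pp(E\mid\F_j)/\Pp(E)$. Write $Z_j=Z_{j-1}f_j(Y_j)$, where $f_j(\cdot)$ is an $\F_{j-1}$-measurable probability density with respect to $\mu_j$. Under $\Q$, the conditional law of $Y_j$ given $\F_{j-1}$ is $f_j\mu_j$. From now on $\E_{j-1}$ means $\EQ[\,\cdot\mid\F_{j-1}]$. With $h_j=\int f_j\log f_j\,d\mu_j$, the chain rule gives
\begin{equation}\label{chain}
\EQ\sum_{j=1}^nh_j\le\log\frac1{\Pp(E)}\le r .
\end{equation}
Define
\[
T=\{j:\ f_j(Y_j)>e^{1+\psi(Y_j)}\}.
\]
This set is disjoint from $J$, because $f_j(Y_j)=1$ for $j\in J$.

Put $\rho_0=Z_0$ and $\rho_j=f_j(Y_j)$. These are positive $\Q$-almost surely, and their product is $Z_n\le e^r$. We have $\EQ\rho_0^{-1}\le1$ and $\E_{j-1}\rho_j^{-1}\le1$. Therefore
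\[
\EQ\prod_{j=0}^n\cosh\big(\tfrac12\log\rho_j\big)=\EQ\Big[Z_n^{1/2}\prod_{j=0}^n\frac{1+\rho_j^{-1}}2\Big]\le e^{r/2}.
\]
Since $\log\cosh$ is convex and $\log\cosh(1/2)>1/9$, we have $\cosh(t/2)\ge e^{t/9}$ for $t\ge1$. Hence $\EQ e^{N_T/9}\le e^{r/2}$. By \eqref{NJ}, H\"older's inequality and then Jensen's inequality,
\begin{equation}\label{NJT}
\EQ e^{(N_J+N_T)/10}\le e^{8r/10+9r/20}\le e^{2r},\qquad\EQ|J\cup T|\le20r .
\end{equation}
Set $w_j=X_j\one_{\{j\in J\cup T\}}$. Then (i) holds.

\medskip\noindent\emph{Step 4: drift and noise.}
Let $U_j=X_j-w_j=Y_j\one_{\{j\notin T\}}$ and $g_j=f_j\one_{\{f_j\le e^{1+\psi}\}}$. Put $m_j=\E_{j-1}U_j$ and $q_j=\Q(j\notin T\mid\F_{j-1})$. By (A),
\begin{equation}\label{U}
\E_{j-1}U_j^2=\int x^2g_j\,d\mu_j\le ev_j,\qquad m_j=\int x(g_j-1)\,d\mu_j .
\end{equation}
Considering separately the cases $f_j\le e^{1+\psi}$ and $f_j>e^{1+\psi}$, we find
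\[
(g_j-1)^2\le8e^\psi(\sqrt{f_j}-1)^2,\qquad|g_j-1|\le|f_j-1| .
\]
Combine the first bound with Cauchy--Schwarz and (A), and the second with (C). By \eqref{entropy},
\begin{equation}\label{m}
m_j^2\le8v_jh_j,\qquad|b_{jj}|m_j^2\le2h_j .
\end{equation}
Define
\[
y_j=\begin{cases}(m_j/q_j)\one_{\{j\notin T\}},&q_j\ge1/2,\\ U_j,&q_j<1/2,\end{cases}\qquad d_j=U_j-y_j .
\]
Both are $\F_j$-measurable and vanish for $j\in J\cup T$. In each case $\E_{j-1}d_j=0$ and $\E_{j-1}(d_jy_j)=0$. Hence
\begin{equation}\label{d}
X_j^2-z_j^2=U_j^2-y_j^2,\qquad\E_{j-1}(U_j^2-y_j^2)=\E_{j-1}d_j^2\le ev_j,
\end{equation}
which proves (iii). Cauchy--Schwarz gives $m_j^2\le ev_jq_j$, so
\begin{equation}\label{dbound}
|d_j|\le|Y_j|+3\sqrt{v_j}.
\end{equation}
In each case we also have $\E_{j-1}y_j^2\le2m_j^2+2(1-q_j)\E_{j-1}U_j^2$. Moreover, $|b_{jj}|U_j^2\le1$ and $\EQ\sum_j(1-q_j)=\EQ|T|$. Thus \eqref{chain}--\eqref{m} yield
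\begin{equation}\label{y}
\EQ\sum_jy_j^2/v_j\le Cr,\qquad\EQ\sum_j|b_{jj}|y_j^2\le Cr .
\end{equation}
In particular (ii) holds.

\medskip\noindent\emph{Step 5: the off-diagonal part of (iv).}
For $i<j$ we have $X_iX_j-z_iz_j=z_id_j+d_iX_j$. The first term has $\Q$-mean zero. In the second we may replace $X_j$ by $Y_j$ without changing the mean, because $X_j-Y_j$ is $\F_0$-measurable. Thus
\[
\EQ\sum_{i\ne j}b_{ij}(X_iX_j-z_iz_j)=2\sum_j\EQ Y_jM_j,\qquad M_j:=\sum_{i<j}b_{ij}d_i .
\]
The variable $M_j$ is $\F_{j-1}$-measurable. By (A)--(C),
\[
\int e^{xM_j}d\mu_j(x)\le\cosh(2\sqrt{v_j}M_j)+\frac43\int_{O_j}(\cosh(xM_j)-1)\,d\nu_j(x).
\]
Apply the Gibbs inequality, and use $\log(a+b)\le\log a+b$ for $a\ge1$, $b\ge0$. This gives
\begin{equation}\label{cross}
\E_{j-1}(Y_jM_j)\le h_j+2v_jM_j^2+\frac43\int_{O_j}(\cosh(xM_j)-1)\,d\nu_j(x).
\end{equation}
By (iii), $\EQ M_j^2\le e\sigma_j^2$.

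For the integral, fix a deterministic $x$ with $\sigma_j|x|\le1$. The variables $\varepsilon_i=xb_{ij}d_i$, $i<j$, are martingale differences under $\Q$, with $\E_{i-1}\varepsilon_i^2\le ex^2b_{ij}^2v_i$. Put $\bar\varepsilon_i=\varepsilon_i\one_{\{|\varepsilon_i|\le4\}}$. The pointwise inequality $e^{\pm\bar\varepsilon_i}\le1\pm\varepsilon_i+4\varepsilon_i^2$ and successive conditioning give
\[
\EQ\cosh\Big(\sum_{i<j}\bar\varepsilon_i\Big)\le\exp(4ex^2\sigma_j^2)\le1+Cx^2\sigma_j^2 .
\]
On the event $\{x\in O_j\}$, \eqref{dbound} gives $|\varepsilon_i|\le1+3\sigma_j|x|\le4$ for all $i<j$, so $xM_j=\sum_{i<j}\bar\varepsilon_i$. Since $\cosh\ge1$, it follows that
\[
\EQ\big[\one_{\{x\in O_j\}}(\cosh(xM_j)-1)\big]\le Cx^2\sigma_j^2 .
\]
If $\sigma_j|x|>1$, the left side is zero. Integrate in $x$ and sum \eqref{cross} over $j$:
\[
\sum_j\EQ Y_jM_j\le r+C\sum_jv_j\sigma_j^2\le Cr .
\]

\noindent\emph{Step 6: the diagonal part of (iv).}
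Let $\tau_j=b_{jj}X_j^2\one_{\{|b_{jj}|X_j^2\le1\}}$. Then
\[
|b_{jj}U_j^2-\tau_j|\le\one_{\{j\in J\cup T\}},\qquad e^{\tau_j}\le1+b_{jj}X_j^2+b_{jj}^2X_j^4 .
\]
The $\tau_j$ are independent under $\Pp$, so the Gibbs inequality gives
\[
\EQ\sum_j\tau_j\le r+\sum_j\log\E e^{\tau_j}\le r+\E S_B(X)+V .
\]
Together with \eqref{NJT}, \eqref{d} and \eqref{y}, this shows that
\[
\EQ\sum_jb_{jj}(X_j^2-z_j^2)\le\E S_B(X)+Cr .
\]
Adding the estimate of Step 5 proves (iv).
\end{proof}

\subsection{The one-sided inequalities}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume $L=1$. Let $\xi'$ be an independent copy of $\xi$, and put $X=\xi-\xi'$ and $F=S_A(X)-\E S_A(X)$. Then $\E[F\mid\xi]=F_A$, so $\|(F_A)_+\|_{L_r}\le\|F_+\|_{L_r}$ by Jensen's inequality. By Lemma \ref{Lup} and \eqref{regular}, the moment bound will follow from
\begin{equation}\label{goal}
\EQ F\lesssim_\alpha\Theta_r(A)
\end{equation}
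for every $\Q$ as in Proposition \ref{P}. The tail bound then follows from Markov's inequality.

Take $\psi(x)=|x|^\alpha/8$. Since $|X_i|\le2\max\{|\xi_i|,|\xi_i'|\}$, for $k=2,4$ we have
\[
\E X_i^ke^{\psi(X_i)}\le2^{k+1}p_i\,\E\zeta_i^ke^{|\zeta_i|^\alpha/2}\le C(\alpha)p_i=:v_i .
\]

Let $M=DAD$ and $G=\Gamma_r(M)+\Delta_r(A)$. Let $\Pi$ be the orthogonal projection onto the span of $\min\{\lfloor r\rfloor,n\}$ orthonormal eigenvectors of $M$ with eigenvalues of largest modulus. Put $A_1=D^{-1}M\Pi D^{-1}$ and $A_2=A-A_1$. Let $I$ attain the minimum in $\Delta_r(A)$. Let $B$ have the off-diagonal entries of $A_2$ and the diagonal entries $a_{ii}\one_{\{i\notin I\}}$. Then $H=A_2-B$ is diagonal, with $H_{ii}=a_{ii}\one_{\{i\in I\}}-(M\Pi)_{ii}/p_i$. Since $\sum_i|(M\Pi)_{ii}|\le\sum_{k\le r}s_k(M)$, we have
\begin{equation}\label{BH}
\sqrt{r\gamma(B)}\le G,\qquad\sum_i|H_{ii}|p_i\le G,\qquad|\E S_B(X)-\E S_A(X)|\lesssim_\alpha G .
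\end{equation}

Apply Proposition \ref{P} to $B$, and set $z'=z+D\Pi D^{-1}d$. Then
\[
\Pi D^{-1}z'=\Pi D^{-1}X,\qquad(I_n-\Pi)D^{-1}z'=(I_n-\Pi)D^{-1}z .
\]
Hence $S_{A_1}(z')=S_{A_1}(X)$ and $S_{A_2}(z')=S_{A_2}(z)$, so
\[
S_A(X)-S_A(z')=\big[S_B(X)-S_B(z)\big]+\sum_iH_{ii}(X_i^2-z_i^2).
\]
By (iii), (iv) and \eqref{BH},
\begin{equation}\label{almost}
\EQ F\le\EQ S_A(z')+C(\alpha)G .
\end{equation}

It remains to locate $z'$. Write $z'=Du+w$, where $u=D^{-1}y+\Pi D^{-1}d$. By (ii) and (iii),
\[
\EQ\|u\|_2^2\le2\EQ\sum_jy_j^2/p_j+2\sum_j\Pi_{jj}\EQ d_j^2/p_j\lesssim_\alpha r .
\]
Both $\sum_j|w_j|^\alpha$ and $\sum_j|w_j|^\beta$ are at most $8N$. Thus $z'\in\kappa K_r$ with
\[
\kappa=1+\|u\|_2/\sqrt r+(8N/r)^{1/\beta}.
\]
By (i) and Jensen's inequality, $\EQ e^{N/(10r)}\le e^2$, so $\EQ\kappa^2\lesssim_\alpha1$. Since $S_A(z')\le\kappa^2\Phi_r(A)$, \eqref{almost} implies \eqref{goal}.
\end{proof}

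\begin{proof}[Proof of Theorem \ref{T1}]
Assume $A\ne0$. For $r\ge1$, every $x\in K_r$ has $\|x\|_2\le2r^{1/\alpha}$. By \eqref{simple},
\[
\Theta_r(A)\le3\sqrt{r\gamma(A)}+4r^{2/\alpha}\lambda_+(A).
\]
Let $r$ be the minimum in the statement multiplied by a small $c(\alpha)$. If $r\ge1$, Theorem \ref{T2} gives $\Pp\{F_A\ge L^2t\}\le e^{-r}$. If $r<1$, this probability is at most $1\le2e^{-r/2}$.
\end{proof}

\section{Proof of the application}

\begin{proof}[Proof of Theorem \ref{T4}]
Since $\tr A=0$, we have $0\le\lambda^{(k)}(A)\le1$. Put $B=A-(\lambda^{(k)}(A)+u)I_n$. Then $\|B\|\le3$, $\gamma(B)\le9pn$ and $\E S_B(\xi)\le-upn$. So the event in the theorem implies $F_B>upn$.

Let $1\le r\le k$, and let $x\in K_r$ have second component $w$. Let $w'$ retain the $k$ largest coordinates of $w$ in absolute value. The remaining coordinates have modulus at most $(r/k)^{1/\alpha}\le1$, so $\|w-w'\|_2^2\le r$. Hence $v=x-w'$ has $\|v\|_2\le2\sqrt r$, and
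\[
S_B(x)\le-u\|w'\|_2^2+6\|w'\|_2\|v\|_2+3\|v\|_2^2\le(9/u+3)\|v\|_2^2\le48r/u .
\]
Thus $\Theta_r(B)\le9\sqrt{rpn}+48r/u$.

Take $r=c(\alpha)u^2pn/L^4$. If $r<1$, the probability is at most $1\le2e^{-r/2}$, so assume $r\ge1$. Unit variance implies $L\gtrsim_\alpha1$. For small $c(\alpha)$ we therefore have $r\le k$ and $C(\alpha)L^2\Theta_r(B)\le upn$. Theorem \ref{T2} bounds the probability by $e^{-r}$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{T3}}

Let $\eta$ have independent $\mathcal W_s(\alpha)$ coordinates. Put
\[
\widetilde K_r=\Big\{u+w:\|u\|_2^2\le r,\ \sum_i|w_i|^\alpha\le r\Big\}.
\]

\paragraph{The dense case.}
Let $F=S_A(\eta)-\E S_A(\eta)$. We show that, for every symmetric $A$ and $r\ge2$,
\begin{equation}\label{dense}
\Gamma_r(A)+\max_{x\in\widetilde K_r}S_A(x)\lesssim_\alpha\|F_+\|_{L_r}.
\end{equation}
We apply Lemma \ref{Llow} to three densities. Let $R$ be admissible in Lemma \ref{Ldual}, and put $\mu=\E|\eta_1|$.

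First, let $m$ be the median of $|\eta_1|$, and take $f=\prod_i(1+R_{ii}\sign(|\eta_i|-m))$. Then $\E f=1$, $\E f^2\le e^r$, and
\[
\E fF=\E|\eta_1^2-m^2|\cdot\sum_ia_{ii}R_{ii}.
\]

Second, we use Krivine's device \cite{Kri}. Let $R^0$ be the off-diagonal part of $R$, so that $\|R^0\|\le2$, and let $W_{ij}=\sin(R^0_{ij}/5)$. The spectral norm is submultiplicative under entrywise products. Hence $\|W\|\le\sinh(2/5)<1/2$, and clearly $\|W\|_F^2\le r$. The density of $N(0,I_n+W)$ with respect to $N(0,I_n)$ has second moment $\det(I_n-W^2)^{-1/2}\le e^r$.

Consider the sign vector of a sample from $N(0,I_n+W)$. Let $f$ be its density with respect to uniform signs, evaluated at $(\sign\eta_i)_i$. By Jensen's inequality, $\E f^2\le e^r$. The signs have correlations $\frac2\pi\arcsin W_{ij}$, and the moduli $|\eta_i|$ are unaffected. Hence
\[
\E fF=\frac{2\mu^2}{5\pi}\sum_{i\ne j}a_{ij}R_{ij}.
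\]
These two identities and Lemmas \ref{Llow} and \ref{Ldual} give $\Gamma_r(A)\lesssim_\alpha\|F_+\|_{L_r}$.

Third, let $x=u+w\in\widetilde K_r$ and $\omega_i=\min\{x_i^2,|x_i|^\alpha\}$. Since $|x_i|\le2\max\{|u_i|,|w_i|\}$, we have $\sum_i\omega_i\le8r$. We change the law of each coordinate so that its mean becomes $x_i$. If $|x_i|\le\mu$, use the density $f_i(t)=1+x_i\sign(t)/\mu$. If $|x_i|>\mu$, use the uniform law on $[x_i-\mu/2,x_i+\mu/2]$. Its density $f_i$ with respect to $\mathcal W_s(\alpha)$ is at most $e^{C(\alpha)|x_i|^\alpha}$.

In both cases $\log\E f_i(\eta_i)^2\lesssim_\alpha\omega_i$. The variance changes by an amount $e_i$ with $|e_i|\lesssim_\alpha\min\{\omega_i,1\}$. For $f=\prod_if_i(\eta_i)$ we therefore have $\E f^2\le e^{C(\alpha)r}$ and
\[
\E fF=S_A(x)+\sum_ia_{ii}e_i\ge S_A(x)-C(\alpha)\Gamma_r(A).
\]
The last step holds because $-c(\alpha)\Diag(e_1,\dots,e_n)$ is admissible in Lemma \ref{Ldual}. This proves \eqref{dense}.

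If $p_i\equiv1$, then $K_r\subset\widetilde K_r$. Also, the diagonal part of an admissible $R$ is admissible, so
\[
\Delta_r(A)\le\Gamma_r(\Diag(a_{11},\dots,a_{nn}))\le3\Gamma_r(A).
\]
Hence \eqref{dense} gives $\Theta_r(A)\lesssim_\alpha\|(F_A)_+\|_{L_r}$ in case (a).

\paragraph{The sparse case.}
Let $A$ have zero diagonal, so that $\Delta_r(A)=0$ and $S_A$ is affine in each coordinate. We use a convexity argument of Eaton's type \cite{Eat}. For $r\ge3$ and real $a,b$, let $\phi(t)=(a+bt)_+^r+(a-bt)_+^r$. Its second derivative is even and convex, hence nondecreasing on $[0,\infty)$. So $\phi'(t)/t$ is nondecreasing for $t>0$, and $s\mapsto\phi(\sqrt s)$ is convex. By symmetry of $\eta_i$ and Jensen's inequality in $\delta_i$,
\[
\E(a+b\delta_i\eta_i)_+^r\ge\E(a+b\sqrt{p_i}\,\eta_i)_+^r .
\]

For $J\subset[n]$, let $D_J$ be $D$ with the diagonal entries indexed by $J$ replaced by $1$. Restrict to the event that $\delta_i=1$ for all $i\in J$, and apply the last inequality to each remaining coordinate. This gives $\E(F_A)_+^r\ge e^{-\ell|J|}\,\E S_A(D_J\eta)_+^r$. By \eqref{dense} for $D_JAD_J$,
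\begin{equation}\label{pin}
\Gamma_r(D_JAD_J)+\max_{x\in\widetilde K_r}S_A(D_Jx)\lesssim_\alpha e^{\ell|J|/r}\|(F_A)_+\|_{L_r}.
\end{equation}
The choice $J=\emptyset$ bounds $\Gamma_r(DAD)$.

Now let $x=Du+w\in K_r$, and put
\[
\theta=\ell^{-(1-1/\alpha)_+},\qquad\pi_i=\min\{1,\theta|w_i|\ell^{-1/\alpha}\}\le|w_i|^\beta/\ell .
\]
Choose $J$ at random by including each $i$ independently with probability $\pi_i$. Set $\hat w_i=\theta w_i/\pi_i$ for $i\in J$, and $\hat w_i=0$ otherwise. The coordinates of $\hat w$ are independent, $\E\hat w=\theta w$, and $\sum_i|\hat w_i|^\alpha\le r+\ell|J|$. Since $D_J\hat w=\hat w$ and $\|D_J^{-1}D\|\le1$,
\[
\theta Du+\hat w\in(1+\ell|J|/r)^{1/\alpha}D_J\widetilde K_r .
\]
As $A$ has zero diagonal, \eqref{pin} gives, with $b=1+2/\alpha$,
\[
\theta^2S_A(x)=\E S_A(\theta Du+\hat w)\lesssim_\alpha\|(F_A)_+\|_{L_r}\,\E e^{b\ell|J|/r}.
\]
Since $\sum_i\pi_i\le r/\ell$ and $\ell\le r$,
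\[
\E e^{b\ell|J|/r}\le\exp\big((e^{b\ell/r}-1)r/\ell\big)\le\exp(e^b-1).
\]
Thus $\Gamma_r(DAD)+\theta^2\Phi_r(A)\lesssim_\alpha\|(F_A)_+\|_{L_r}$. This is the lower bound in case (b), where $\theta=1$, and it is also the last assertion of the theorem.

\paragraph{Tails.}
In cases (a) and (b), Theorem \ref{T2} supplies the matching upper bound. Together with \eqref{regular}, it gives $\|(F_A)_+\|_{L_{2r}}\lesssim_\alpha\|(F_A)_+\|_{L_r}$. The Paley--Zygmund inequality for $(F_A)_+^r$ then yields
\[
\Pp\big\{F_A\ge\tfrac12\|(F_A)_+\|_{L_r}\big\}\ge e^{-C(\alpha)r},
\]
which completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{AL} R. Adamczak and R. Lata{\l}a. Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012).
\bibitem{Aug} F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021.
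\bibitem{Bec} I. Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595.
\bibitem{CD} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299 (2016).
\bibitem{DHWZ} G. Dai, Y. He, K. Wang and Y. Zhu. A note on the improved sparse Hanson--Wright inequalities. arXiv:2505.20799.
\bibitem{DHWZ2} G. Dai, Y. He, K. Wang and Y. Zhu. Concentration of bounded sparse chaoses and sparse Khatri--Rao embeddings. arXiv:2609.28875.
\bibitem{DW} G. Dai and K. Wang. Sparsity-adaptive concentration inequalities for random polynomials. arXiv:2606.24090.
\bibitem{DHY} Z. Dong, J. Heiny and J. Yao. Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy Mar\v{c}enko--Pastur law. arXiv:2603.07132.
\bibitem{Eat} M. L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41 (1970).
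\bibitem{Eld} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. arXiv:1612.04346.
\bibitem{ET} P. Erd\H os and P. Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures Algorithms} 1 (1990).
\bibitem{HW} D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.} 42 (1971).
\bibitem{HWZ} Y. He, K. Wang and Y. Zhu. Sparse Hanson--Wright inequalities with applications. arXiv:2410.15652.
\bibitem{Hol} T. Holmstedt. Interpolation of quasi-normed spaces. \emph{Math. Scand.} 26 (1970).
\bibitem{KL} K. Kolesko and R. Lata{\l}a. Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails. arXiv:1508.07541.
\bibitem{Kri} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31 (1979).
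\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000).
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986).
\bibitem{Mau} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4 (2003).
\bibitem{Mel} R. Meller. Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.
\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Sam} H. Sambale. Some notes on concentration for $\alpha$-subexponential random variables. In \emph{High Dimensional Probability IX}, Birkh\"auser, 2023.
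\bibitem{Sko} M. Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting. arXiv:2612.51047.
\bibitem{Zhou} S. Zhou. Sparse Hanson--Wright inequalities for subgaussian quadratic forms. \emph{Bernoulli} 25 (2019).
\end{thebibliography}

\end{document}
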